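# The Exact Sure Screening Boundary of Tournament Screening under Worst-Case Partitions with Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Tournament screening splits $P$ features into groups, keeps $K$ features from each group by LASSO or SCAD, and repeats this with the winners. We determine how strong a causal feature must be to survive every partition. The features and errors are independent Gaussian variables, the response has variance one, and the noise variance is bounded away from zero. With sample size $n$ and $L=\ln(P/K)$, we assume that $P\ge n^3$, that $\sqrt{n/L}\ll K=O(n/L)$, and that $K$ is at least twice the number of causal features. We obtain an explicit sharp boundary, which lies between the maximum and the sum of $\tanh(KL/n)$ and $|\beta|_1/\sqrt{2\pi n}$. Above it, a causal feature wins in all groups simultaneously. Below it, we construct from the data a group in which the feature loses. With equal effects, polynomial $P$, and $K$ proportional to the number of causal features, the critical number of causal features is $\sqrt{2\pi n}$. We also give an example in which marginal screening ranks all causal features first while one partition eliminates all of them.

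**Keywords:** Fisher's transformation, Lower bound, Penalized least squares, Spurious correlation, Sure screening, Tournament screening.

## 1 Introduction

When the candidate features far outnumber the observations, selection is usually preceded by a screening step. That step must retain the causal features with probability tending to one. Fan and Lv (2008) called this the sure screening property and established it for sure independence screening (SIS), which ranks features by marginal correlation.

Chen and Chen (2009) proposed tournament screening (TS), which fits features jointly in small groups. They stated a sure screening theorem for an arbitrary group, with independent bounded features and polynomially growing $P$. Their proof treats the coefficients and the number $K$ of winners as fixed. Related methods include the split-and-merge procedure of Song and Liang (2015) and the partition-based screening of Kang, Hong and Li (2017), which allows data-driven partitions.

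From the second stage of TS onward, the groups depend on the data. The natural way to pass from one group to the whole procedure is therefore to prove sure screening for all groups at once. We call this *uniform sure screening*. It would also settle, for the causal features, a concern raised by Chen and Chen: the output of TS depends on the initial partition. Its failure means that the tournament can be fixed by a choice of the draw, a question studied for sporting tournaments by Vassilevska Williams (2010).

The closest earlier results concern spurious correlation and inference over all submodels. Fan, Shao and Zhou (2018) approximated the law of the largest multiple correlation between a response and $K$ irrelevant features, in the independent case when $K\ln(Pn)=o(n^{1/7})$. Bachoc, Blanchard and Neuvial (2018) bounded the noise in least squares coefficients, uniformly over submodels of a sub-Gaussian design, by the order $\sqrt{\ln P/n}+K\ln(eP/K)/n$. Their lower bound uses a specially built design, and the bias from omitted causal features is absorbed in their target. Chen, Li, Tian and Zhu (2026) compared variable selection for coefficients fixed in advance and for coefficients that may depend on the design. In our problem the coefficients are fixed, and only the group depends on the data.

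In this article, we find the exact boundary for uniform sure screening with independent Gaussian features, in the range of parameters given in the abstract. A causal feature can be explained away by non-causal features, at a level $\tanh\{K\ln(P/K)/n\}$. It can also be explained away by the *other causal features*, at a level $|\beta|_1/\sqrt{2\pi n}$ that does not involve $P$. The boundary combines the two mechanisms, and it is the same for LASSO and SCAD.

The boundary is stated in §2. In §3 we give an exact law for spurious partial correlation and outline the construction. Three examples are worked out in §4, and §5 discusses the scope of the results. The proofs of the theorems are in the Appendix.

## 2 TS and its uniform sure screening boundary

Consider the model
$$y=X\beta+\epsilon,$$
where $X$ is $n\times P$ with columns $x_1,\dots,x_P$. The set $\mathcal S_0$ of causal features is the support of $\beta$, and $\nu_0=|\mathcal S_0|$. For $n$-vectors we write $\langle u,v\rangle=u'v/n$ and $\|u\|^2=\langle u,u\rangle$. For coefficient vectors, $|\cdot|_1$ and $|\cdot|_2$ are the usual norms. The matrix of columns indexed by $A$ is $X_A$, and $\Pi_A$ is the projection on their span.

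For a group $\mathcal S$, let
$$l_\lambda(b)=\|y-X_{\mathcal S}b\|^2+\sum_{k\in\mathcal S}p_\lambda(|b_k|).$$
The penalty is either the LASSO penalty $p_\lambda(t)=\lambda t$ (Tibshirani, 1996) or the SCAD penalty (Fan and Li, 2001). The latter is given by $p_\lambda(0)=0$ and $p'_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$, with a fixed $a>2$.

We use the rule in the theorem of Chen and Chen (2009). Let $\lambda^*$ be the smallest $\lambda$ at which $l_\lambda$ has a global minimizer with exactly $K$ non-zero components. Those components are the *winners* of $\mathcal S$. TS partitions the features into groups of size about $n_g$, pools the winners, and repeats until $K$ features remain.

Put
$$L=\ln(P/K),\qquad \gamma=KL/n.$$
All parameters may vary with $n$, subject to the following conditions.

**(C1)** The entries of $X$ are independent $N(0,1)$ variables, and $\epsilon\sim N(0,\sigma^2I)$ is independent of $X$. The vector $\beta$ is non-random, $|\beta|_2^2+\sigma^2=1$, and $\sigma$ is bounded away from zero.

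**(C2)** $P\ge n^\kappa$ for a fixed $\kappa>1$, $\;2\nu_0\le K<n$, $\;K^2L/n\to\infty$, and $\gamma=O(1)$.

The normalization in (C1) does not affect the winners, and it makes $\beta_j$ the population correlation of feature $j$ with the response. Chen and Chen suggest $K=2\nu_0$ or $3\nu_0$. The condition $K^2L/n\to\infty$ says that $\gamma$ dominates the order $\sqrt{L/n}$ of the largest single spurious correlation.

For $T\subset\mathcal S_0$, let $\tau_T=(1-\sum_{i\in T}\beta_i^2)^{1/2}$. With independent standard normal variables $Z_i$, define
$$\Gamma=E\max_{T\subset\mathcal S_0}\left\{\frac1{\sqrt n}\sum_{i\in T}\beta_iZ_i+\tau_T\tanh\frac{(K-|T|)L}{n}\right\}.\tag{1}$$
Here $T$ represents the causal features among the winners. The other $K-|T|$ places go to non-causal features. Taking $T=\emptyset$ and $T=\{i:\beta_iZ_i>0\}$, and then maximizing the two terms separately, gives
$$\max\left\{\tanh\gamma,\ \frac{|\beta|_1}{\sqrt{2\pi n}}\right\}\le\Gamma\le\tanh\gamma+\frac{|\beta|_1}{\sqrt{2\pi n}}.\tag{2}$$

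**Theorem 1:** *Assume (C1) and (C2), and fix $\eta>0$. With probability tending to one, the following holds simultaneously for all groups $\mathcal S$ and all $\lambda\ge0$. If a local minimizer of $l_\lambda$ has exactly $K$ non-zero components, then its support contains every $j\in\mathcal S$ with $|\beta_j|\ge(1+\eta)\Gamma$.*

Such features survive every stage of TS, however the partitions are chosen. Our main result is that this cannot be improved.

**Theorem 2:** *Assume (C1), (C2) and $P\ge n^3$. Fix $\eta,\alpha\in(0,1)$ and either penalty, and let $K<n_g\le\alpha n$. Let $j$ be a causal feature with $|\beta_j|\le(1-\eta)\Gamma$. With probability $1-O(n^{-2})$, there is a group $\mathcal S$ of size $n_g$ containing $j$ for which $\lambda^*$ exists and $j$ is not a winner. If $|\beta_j|\le(1-\eta)\tanh\gamma$, all other members of $\mathcal S$ can be taken non-causal.*

## 3 Spurious partial correlation and the construction of a losing group

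For $j\notin A$, let $\zeta_j(A)$ be Fisher's transformation $\operatorname{artanh}(\cdot)$ of the sample partial correlation of $x_j$ and $y$ given $X_A$. That correlation is the cosine of the angle between
$$z_A=(I-\Pi_A)x_j\qquad\text{and}\qquad r_A=(I-\Pi_A)y.$$

**Theorem 3:** *Assume (C1) and (C2), and let $j\in\mathcal S_0$. As $N$ ranges over the sets of $K$ non-causal features,*
$$\max_N\zeta_j(N)=\zeta_j(\emptyset)+\{1+o_p(1)\}\gamma,\qquad \min_N\zeta_j(N)=\zeta_j(\emptyset)-\{1+o_p(1)\}\gamma.$$

Thus each well-chosen irrelevant covariate moves a partial correlation by $L/n$ on Fisher's scale, and no joint choice does better to first order. A correlation $\rho$ can be explained away once $KL$ exceeds about $n\operatorname{artanh}|\rho|$. The quantity $\operatorname{artanh}|\rho|$ is also Wyner's common information of a bivariate normal pair (Xu, Liu and Chen, 2016), although we do not use this fact.

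The group of Theorem 2 is built as follows.

**Step 1:** Choose a set $T$ of causal features whose sample correlations with $x_j$ cancel part or all of its effect.

**Step 2:** Add non-causal features one at a time, moving $\zeta_j$ to nearly zero, until $K-1$ features have been chosen.

**Step 3:** Choose the $K$th feature so that no fitted coefficient is too small and the penalized residual is almost orthogonal to $x_j$.

**Step 4:** Complete the group with $j$ and with features that are almost orthogonal to this residual.

Step 2 borrows the idea of successive selection from fresh blocks of columns from the sparse regression codes of Venkataramanan, Sarkar and Tatikonda (2014). Steps 3 and 4 ensure that $j$ loses at $\lambda^*$ itself, and for the global minimizer in the case of SCAD.

## 4 Examples

Throughout this section, (C1) holds and $K<n_g\le\alpha n$ for a fixed $\alpha<1$.

**Example 1 (fixed coefficients).** Let the non-zero coefficients be fixed, as in Chen and Chen (2009). Let $P=\lceil n^\kappa\rceil$ with $\kappa\ge3$, and let $K\sim cn/\ln n$ for a constant $c>0$. By (2),
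$$\Gamma\to\tanh\{c(\kappa-1)\}.$$
Uniform sure screening holds if $\min_{j\in\mathcal S_0}|\beta_j|$ is above this value, and it fails if the minimum is below it. With the customary screening size $n/\ln n$ and $P=n^3$, any causal feature whose absolute correlation with the response is below $\tanh2\approx0.964$ loses to some group of pure noise features.

**Example 2 (the critical sparsity).** Let $|\beta_j|=R/\sqrt{\nu_0}$ on $\mathcal S_0$ and $K=k\nu_0$, with fixed $R\in(0,1)$ and a fixed integer $k\ge2$. Let $P\ge n^3$, and put
$$\nu^*=\begin{cases}\sqrt{2\pi n},&\ln P\ll n^{1/4},\\[2pt] \{Rn/(k\ln P)\}^{2/3},&n^{1/4}\ll\ln P\ll n.\end{cases}$$
Suppose that $\nu_0/\nu^*\to c\in(0,\infty)$. Then (C2) holds. By (2), $\Gamma\sim R\sqrt{\nu_0/(2\pi n)}$ in the first case, and $\Gamma\sim k\nu_0\ln P/n$ in the second. Hence uniform sure screening holds if $c<1$ and fails if $c>1$. In the first case, the critical sparsity does not depend on $P$, $k$ or the noise level.

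**Example 3 (losing every causal feature).** Keep $\beta$ and $K$ as in Example 2. Suppose that $P\ge n^4$ and
$$\nu_0\ln P\ll n\ll\nu_0^{3/2}\ln P,$$
for instance $P=n^4$ and $\nu_0\sim n^{3/4}$. Bernstein's inequality gives
$$\max_{i\le P}|\langle x_i,y\rangle-\beta_i|=O_p(\sqrt{\ln P/n})=o_p(\nu_0^{-1/2}).$$
So, with probability tending to one, SIS ranks all causal features above all the others.

Now give each causal feature its own block of $\lfloor(P-\nu_0)/\nu_0\rfloor\ge P/n$ non-causal features. The design formed by $\mathcal S_0$ and one block satisfies the conditions of Theorem 2, with $L\asymp\ln P$ and $|\beta_j|=o(\gamma)$. The last assertion of that theorem and a union bound give $\nu_0$ disjoint losing groups. Therefore, with probability tending to one, some first-stage partition eliminates every causal feature. Any final selection that follows it has positive selection rate zero.

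## 5 Concluding remarks

Under the conditions of Theorem 2, a sure screening theorem that covers all groups at once can be extended to the boundary (1) and no further. The obstruction appears with independent features, and at signal levels where SIS succeeds.

The losing groups are chosen after seeing the data. We do not claim that a uniformly random partition is likely to contain one. What follows from Theorem 2 is that any guarantee for TS below $\Gamma$ must use the way its groups are drawn.

Our proofs use normality, and we do not treat the bounded features of Chen and Chen (2009). The condition $P\ge n^3$ is used only in Steps 3 and 4, and we do not claim that it is necessary.

## Appendix

### Preliminary results

Write $\ell=L/n$ and $\delta^2=(\nu_0+\ln n)/n$. The letters $c$ and $C$ denote positive constants that may change from line to line. All $o(\cdot)$ and $O(\cdot)$ bounds are non-random and uniform over the features and sets concerned. Condition (C2) gives
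$$\ln n=O(L),\quad K=O(n/\ln n),\quad \sqrt\ell=o(\gamma),\quad \delta^2=o(\gamma),\quad \Gamma\ge\tanh\gamma\ge c\gamma.\tag{3}$$

We use three standard facts.

**(F1)** The singular values of a $d\times k$ standard Gaussian matrix, $d\ge k$, lie within $\sqrt k+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(F2)** An $M$-Lipschitz function of a standard Gaussian vector lies within $Mt$ of its mean with probability at least $1-2e^{-t^2/2}$.

**(F3)** If $\Pi$ projects on a uniformly random $k$-dimensional subspace of $\mathbb R^n$, $v$ is a fixed unit vector and $k/n<s<1$, then
$$\Pr(\|\Pi v\|^2\ge s)\le\left(\frac{sn}k\right)^{k/2}\left\{\frac{(1-s)n}{n-k}\right\}^{(n-k)/2}$$
(Dasgupta and Gupta, 2003, Lemma 2.2).

Let $V$ be the span of $\epsilon$ and the causal columns. For $j\in\mathcal S_0$ and $T\subset\mathcal S_0\setminus\{j\}$, put
$$g_j(T)=\operatorname{sgn}(\beta_j)\sum_{i\in T}\beta_i\langle x_i,x_j\rangle,\qquad \Gamma_j=\max_T\big[g_j(T)+\tau_T\tanh\{(K-|T|)\ell\}\big].$$

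**Lemma 1:** *With probability $1-O(n^{-2})$, the following statements hold.*

*(a) The Gram matrix of $\epsilon/\sigma$ and the causal columns, under $\langle\cdot,\cdot\rangle$, is within $O(\delta)$ of the identity in operator norm. For distinct $i,j\in\mathcal S_0$,*
$$\langle x_i,x_j\rangle=o(\gamma),\qquad\langle x_j,y\rangle=\beta_j+o(\gamma),\qquad\Gamma_j=\Gamma+o(\gamma).$$

*(b) Every matrix $M$ formed by at most $2K$ columns of $[X,\epsilon/\sigma]$ satisfies $c|b|_2\le\|Mb\|\le C|b|_2$ for all $b$.*

*(c) For every set $N$ of $k$ non-causal features with $K/2\le k\le K$, and every $v\in V$,*
$$\|\Pi_Nv\|^2\le s_k\|v\|^2,\qquad\text{where } s_k=\{1+o(1)\}(1-e^{-2k\ell}).$$

*Proof.* (a) The first assertion follows from (F1). Bernstein's inequality gives the next two with error $O(\sqrt{\ln n/n})$, which is $o(\gamma)$.

Given $x_j$, the variables $Z_i=\operatorname{sgn}(\beta_j)\sqrt n\langle x_i,x_j\rangle/\|x_j\|$, $i\ne j$, are independent standard normal. By the first assertion,
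$$g_j(T)=n^{-1/2}\sum_{i\in T}\beta_iZ_i+O(\delta^2).$$
So $\Gamma_j$ is within $O(\delta^2)$ of the maximum in (1) restricted to sets that omit $j$. Removing $j$ from a set increases the second term in (1), so this restriction changes the expectation by at most $n^{-1/2}$. The restricted maximum is $n^{-1/2}$-Lipschitz in the $Z_i$. Now apply (F2) and a union bound over $j$.

(b) There are $e^{O(n)}$ choices of $2K$ columns, so (F1) gives the upper bound for large $C$. For a fixed unit vector $b$, the chi-square lower tail gives $\Pr(\|Mb\|\le2c)\le(2c\sqrt e)^n$. A $(c/C)$-net of the unit sphere needs at most $(3C/c)^{2K}=e^{o(n)}$ points. A union bound gives the lower bound when $c$ is small enough.

(c) Condition on $V$. Put $\theta=L^{-1/2}$ and $s=1-e^{-2(1+\theta)k\ell}$. For large $n$ we have $1<sn/k\le4L$, and $k^2L/n=O(k)$. Hence the bound in (F3) is at most $\exp\{-(1+\theta)kL+O(k\ln L)\}$.

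There are at most $\exp\{kL+O(k)\}$ sets $N$, and a $\theta$-net of the unit sphere of $V$ needs $\exp\{O(k\ln L)\}$ points. The failure probability for a given $k$ is therefore at most $\exp\{-k\sqrt L+O(k\ln L)\}$. The sum over $k$ is $O(n^{-2})$, since $K\sqrt L\gg\sqrt n$. Passing from the net to the sphere gives $s_k=s/(1-\theta)^2$. ∎

Write $y_T=y-X_T\beta_T$. For $T\subset\mathcal S_0\setminus\{j\}$, part (a) implies
$$\|\Pi_Tx_j\|=O(\delta),\qquad\|\Pi_Ty_T\|=O(\delta),\qquad\|y_T\|=\tau_T+O(\delta).\tag{4}$$

For linearly independent vectors $z,r$ at angle $\phi$, let $\zeta(z,r)=\operatorname{artanh}(\cos\phi)$. The next lemma is a form of Wielandt's inequality (see Bauer and Householder, 1960). We include its proof.

**Lemma 2:** *Let $M$ be a linear map on the plane of $z$ and $r$, with singular values $m_1\ge m_2>0$. Then*
$$|\zeta(Mz,Mr)-\zeta(z,r)|\le\ln(m_1/m_2).$$
*Contracting the plane by $e^{-t}$ along the inner bisector of $z$ and $r$ lowers $\zeta$ by exactly $t$. The same contraction along the outer bisector raises it by $t$.*

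*Proof.* Up to isometries and scaling, $M=\operatorname{diag}(1,e^{-t})$. As $t$ varies, the polar angle $\psi$ of an image vector satisfies $d\psi/dt=-\frac12\sin2\psi$. With $\phi=\psi_1-\psi_2\in(0,\pi)$, this gives $d\phi/dt=-\cos(\psi_1+\psi_2)\sin\phi$. Hence $d\zeta/dt=\cos(\psi_1+\psi_2)$, which proves the inequality. The other assertions follow from $\zeta=-\ln\tan(\phi/2)$. ∎

**Lemma 3:** *Fix $\eta\in(0,1)$. Condition on $y$, $x_j$, $X_A$ and a number $\Delta$, where $j\notin A$, $|A|<K$ and $|\Delta|\le(1-\eta)\ell$. With probability at least $1-\exp(-n^c)$, a block of $\lfloor P/(4K)\rfloor$ fresh standard Gaussian columns contains a column $k$ with*
$$\zeta_j(A\cup\{k\})=\zeta_j(A)+\Delta+O(n^{-1}L^{-1/2}).$$

*Proof.* The vectors $z_A$ and $r_A$ are almost surely linearly independent. Identify their plane with $\mathbb R^2$. For a fresh column $x$, the direction of $(I-\Pi_A)x$ is uniform on the unit sphere of a space of dimension $d=n-|A|$. Its projection $u$ on the plane has density
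$$\frac{d-2}{2\pi}(1-|u|_2^2)^{(d-4)/2}.$$
After $x$ is added, the two residuals have the same inner products as $M_uz_A$ and $M_ur_A$, where $M_u=(I-uu')^{1/2}$.

Choose $u_0$ on the appropriate bisector with $1-|u_0|_2^2=e^{-2|\Delta|}$. By Lemma 2, $M_{u_0}$ changes $\zeta$ by exactly $\Delta$. On the disc $|u-u_0|_2\le1/(L\sqrt n)$, we have $uu'-u_0u_0'=O(n^{-1}L^{-1/2})$. Lemma 2, applied to $M_uM_{u_0}^{-1}$, gives the stated error.

The density on this disc is at least $cne^{-(1-\eta)L}$, so the disc has probability at least $cL^{-2}e^{-(1-\eta)L}$. The whole block misses it with probability at most $\exp(-ce^{\eta L}/L^2)$. Since $\ln n=O(L)$, the lemma follows. ∎

### Proof of Theorem 1

Work on the event of Lemma 1. Suppose that a local minimizer $b$ has support $A$ of size $K$ and omits a causal feature $j\in\mathcal S$. By changing the sign of $x_j$, we may take $\beta_j>0$. In view of (3), it suffices to show that $\beta_j\le\Gamma+o(\gamma)$.

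Put $T=A\cap\mathcal S_0$ and $N=A\setminus\mathcal S_0$, so that $|N|\ge K/2$. Let $u=X_Tb_T$, $f=X_Nb_N$ and $r=y-u-f$. The first-order conditions are
$$2\langle x_k,r\rangle=\operatorname{sgn}(b_k)p'_\lambda(|b_k|)\quad(k\in A),\qquad 2|\langle x_j,r\rangle|\le\lambda.$$
Both penalties satisfy $(\lambda-t)_+\le p'_\lambda(t)\le\lambda$. In particular,
$$\langle u,r\rangle\ge0,\qquad\langle f,r\rangle\ge0.\tag{5}$$

Adding these inequalities gives $\|u+f\|\le\|y\|$, so $\|u\|\le C$ by Lemma 1(b). Since $y-u\in V$, the second inequality and Lemma 1(c) give
$$\|f\|\le\|\Pi_N(y-u)\|\le C\sqrt\gamma,\qquad\|\Pi_Nr\|\le C\sqrt\gamma.$$
For $k\in N$ we have $\lambda\le2|\langle x_k,r\rangle|+|b_k|$. Summing squares and using Lemma 1(b) yields $\lambda^2|N|\le C\gamma$. Hence $\lambda\le C\sqrt\ell=o(\gamma)$, and the condition on $j$ gives
$$\beta_j\le\langle x_j,u\rangle+\langle x_j,f\rangle+o(\gamma).\tag{6}$$
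By passing to subsequences, it is enough to treat two cases.

*Case 1: $\gamma\to0$.* By (4) and (6), $\beta_j=o(1)$. The first-order conditions give $\|\Pi_Tr\|\le C\lambda\sqrt K\le C\sqrt\gamma$. Thus
$$\|u-X_T\beta_T\|=\|\Pi_T(y_T-f-r)\|=O(\sqrt\gamma).$$
By (4), $\langle x_j,u\rangle=g_j(T)+O(\delta\sqrt\gamma)=g_j(T)+o(\gamma)$. Moreover, the vector $v=x_j+(y-u)/\tau_T$ lies in $V$ and has $\|v\|^2=2+o(1)$. By (5) and Lemma 1(c),
$$\langle x_j,f\rangle\le\langle x_j,f\rangle+\frac{\langle f,r\rangle}{\tau_T}=\langle v,f\rangle-\frac{\|f\|^2}{\tau_T}\le\frac{\tau_T}4\|\Pi_Nv\|^2\le\tau_T|N|\ell+o(\gamma).$$
Since $|N|\ell=\tanh\{(K-|T|)\ell\}+o(\gamma)$, inequality (6) gives $\beta_j\le\Gamma_j+o(\gamma)=\Gamma+o(\gamma)$.

*Case 2: $\gamma$ is bounded away from zero.* Let $s=\max_ks_k=1-e^{-2\gamma}+o(1)$, and let $\Pi_V$ be the projection on $V$. Put
$$h=\Pi_Tf,\qquad q=\Pi_Vf-h,\qquad w=\Pi_Tr,\qquad\mu=\Pi_Ty=u+h+w.$$
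The operators $\Pi_N\Pi_V$ and $\Pi_V\Pi_N$ have the same norm, so $\|q\|^2+\|h\|^2\le s\|f\|^2$. Consequently,
$$\langle f,r\rangle\le\langle q,y\rangle-\frac{\|q\|^2}s+\langle h,w\rangle-\frac{1-s}s\|h\|^2,\qquad\langle u,r\rangle=\langle\mu-h-w,w\rangle.$$
Let $\omega=s/(2-s)$. Adding the non-negative quantity $\langle f,r\rangle+\omega\langle u,r\rangle$ to $\langle x_j,q\rangle$, we obtain
$$\langle x_j,q\rangle\le\left\{\langle x_j+y,q\rangle-\frac{\|q\|^2}s\right\}+\left\{(1-\omega)\langle h,w\rangle-\frac{1-s}s\|h\|^2\right\}+\omega\langle\mu-w,w\rangle.$$
Since $\Pi_Tq=0$, the first brace is at most $\frac s4\|(I-\Pi_T)(x_j+y)\|^2$. The second brace is at most $s(1-s)\|w\|^2/(2-s)^2$, so its sum with the last term is at most
$$s\left\{\frac{\langle\mu,w\rangle}{2-s}-\frac{\|w\|^2}{(2-s)^2}\right\}\le\frac s4\|\mu\|^2.$$
Using $\|\Pi_Tx_j\|=o(1)$, we conclude that
$$\langle x_j,q\rangle\le\frac s4\|x_j+y\|^2+o(1)=\frac s2(1+\beta_j)+o(1),$$
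and also that $\langle x_j,u+h\rangle=o(1)$. Now (6) gives
$$\beta_j\le\frac s{2-s}+o(1)=\tanh\gamma+o(1)\le\Gamma+o(\gamma).\qquad∎$$

### Proof of Theorem 3

By Lemma 1(c), the singular values of $I-\Pi_N$ on the plane of $x_j$ and $y$ lie in $[\sqrt{1-s_K},1]$. Lemma 2 gives, for all $N$,
$$|\zeta_j(N)-\zeta_j(\emptyset)|\le-\tfrac12\ln(1-s_K)=\gamma+o(\gamma).$$
Conversely, apply Lemma 3 to $K$ disjoint blocks in turn, always with $\Delta=(1-\eta)\ell$ or always with $\Delta=-(1-\eta)\ell$. The accumulated error is $o(\gamma)$, and $\eta$ is arbitrary. ∎

### Proof of Theorem 2

Take $\beta_j>0$. Among the non-causal features, set aside $K$ blocks of size $\lfloor P/(4K)\rfloor$ and two blocks of size $\lfloor P/4\rfloor$, all disjoint. We expose $\epsilon$ and the causal columns first, and then the blocks one at a time. Each conditional probability bound below uses Lemma 1(a,b) only for columns already exposed. The total failure probability is therefore $O(n^{-2})$ plus the sum of these bounds.

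**Step 1.** By (4) and Lemma 1(a), every $T\subset\mathcal S_0\setminus\{j\}$ satisfies
$$\langle z_T,r_T\rangle=\beta_j-g_j(T)+o(\gamma),\qquad\|z_T\|\,\|r_T\|=\{1+o(1)\}\tau_T.$$
Start with a set $T$ that attains $\Gamma_j$. If $g_j(T)\le\beta_j$, then
$$0\le\beta_j-g_j(T)\le\tau_T\tanh\{(K-|T|)\ell\}-\eta\Gamma+o(\gamma).$$
Since $\sigma\le\tau_T\le1$ and $\operatorname{artanh}$ has slope at least one, it follows that
$$-o(\gamma)\le\zeta_j(T)\le(K-|T|)\ell-\eta\Gamma+o(\gamma).$$
If instead $g_j(T)>\beta_j$, delete elements of $T$ one at a time until $g_j(T)\le\beta_j$ first holds. Each deletion changes $g_j$ by $o(\gamma)$, so the resulting set has $\zeta_j(T)=o(\gamma)$.

In both cases, for some constant $\eta'\in(0,1/2)$ and all large $n$,
$$|\zeta_j(T)|\le(1-2\eta')(K-1-|T|)\ell.\tag{7}$$
When $\beta_j\le(1-\eta)\tanh\gamma$, the empty set satisfies (7), and we take $T=\emptyset$.

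**Step 2.** Apply Lemma 3 to $K-1-|T|$ small blocks in turn. Each time, let $\Delta$ be the current value of $-\zeta_j$, truncated to $[-(1-\eta')\ell,(1-\eta')\ell]$. Each application replaces $|\zeta_j|$ by a number that is at most
$$\max\{|\zeta_j|-(1-2\eta')\ell,\ Cn^{-1}L^{-1/2}\}.$$
By (7), we obtain a set $B$ of size $K-1$ with $\zeta_j(B)=o(1/n)$. By Lemma 1(b) and the lower bound on $\sigma$, both $\|z_B\|$ and $\|r_B\|$ lie in $[c,C]$.

**Step 3.** Put
$$t=n^{-2}(\ln n)^{3/4},\qquad\lambda_1=n^{-5/2}\ln n,\qquad\lambda_0=n^{-5/2}(\ln n)^{1/2}.$$
Since $K=O(n/\ln n)$,
$$Knt\to0,\qquad\lambda_1\sqrt K=o(t),\qquad\lambda_0=o(\lambda_1).\tag{8}$$
Let $e_1=r_B/\|r_B\|$. Complete it to an orthonormal basis $e_1,e_2$ of the plane of $r_B$ and $z_B$, with $\langle z_B,e_2\rangle>0$. Then $\langle z_B,e_1\rangle=o(1/n)$ and $\langle z_B,e_2\rangle\in[c,C]$. A fresh column decomposes into independent parts as
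$$x=X_Bv+n^{-1/2}(\xi e_1+qe_2)+w.$$
Here $v\sim N\{0,(X_B'X_B)^{-1}\}$, the scalars $\xi$ and $q$ are standard normal, and $w$ is orthogonal to $X_B$, $e_1$ and $e_2$. Each $v_k$ has variance of order $1/n$.

Let $A$ consist of $B$ and $x$. Let $b^B$ and $b^0$ be the least squares coefficients of $y$ on $B$ and on $A$. The component of $b^0$ on $x$ is
$$\theta(q)=\frac{\xi\|r_B\|}{\sqrt n\,\{\|w\|^2+(\xi^2+q^2)/n\}},$$
and its components on $B$ are $b^B-\theta(q)v$.

We claim that, with probability bounded away from zero, $(\xi,w,v)$ satisfies
$$1\le\xi\le2,\quad\tfrac12\le\|w\|^2\le2,\quad\max_k|v_k|\le C\sqrt{\frac{\ln n}n},\quad\min_k|b^B_k-\theta(0)v_k|\ge2t.\tag{9}$$
The first condition has constant probability, and the next two have probability tending to one. Given values of $\xi$ and $w$ satisfying the first two, $\theta(0)v_k$ has density at most $Cn$. So the last condition fails with conditional probability at most $CKnt\to0$. This proves the claim.

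Fix such a triple and let $q$ range over $[-1,1]$. Then $\theta(q)\asymp n^{-1/2}$ and $\theta(q)-\theta(0)=O(n^{-3/2})$. Each component of $b^0$ on $B$ moves by $O(n^{-2}\sqrt{\ln n})=o(t)$. Hence all components of $b^0$ have absolute value at least $t$, and their signs do not depend on $q$. Also $\|x\|\le C$ and $\|(I-\Pi_B)x\|^2\ge1/2$, so the eigenvalues of $G=X_A'X_A/n$ lie in $[c,C]$.

Let $\lambda'=\lambda_1$ for LASSO and $\lambda'=0$ for SCAD. Define
$$b^1=b^0-\tfrac12\lambda'G^{-1}\operatorname{sgn}(b^0),\qquad r^1=y-X_Ab^1,\qquad F(q)=\langle x_j,r^1\rangle.$$
By (8), $|b^1-b^0|_2=o(t)$. Since $r_A=r_B-\theta(q)(I-\Pi_B)x$, we have
$$F(q)=-n^{-1/2}\theta(q)\,q\,\langle z_B,e_2\rangle+o(1/n).$$
Thus $F(-1)>0>F(1)$.

The derivative of $X_A/\sqrt n$ with respect to $q$ has operator norm $n^{-1/2}$. All factors in the formula for $F$ are bounded, so $|F'(q)|\le Cn^{-1/2}$. It follows that $|F(q)|\le\lambda_0$ on a subinterval of $[-1,1]$ of length at least $c\lambda_0\sqrt n$.

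A fresh column therefore satisfies (9), $|q|\le1$ and $|F(q)|\le\lambda_0$ with probability at least $cn^{-2}\sqrt{\ln n}$. Since $P\ge n^3$, the first large block contains such a column except with probability $e^{-cn}$. Choose one. This fixes $A$, $b^1$ and $r^1$, and $c\le\|r^1\|\le C$ by Lemma 1(b).

**Step 4.** Each column of the second large block satisfies $|\langle x,r^1\rangle|\le\lambda_0$ with probability at least $cn^{-2}\sqrt{\ln n}$. Except with probability $e^{-cn}$, at least $n$ columns do so. Let $D$ consist of the first $n_g-K-1$ of them, and put $\mathcal S=A\cup\{j\}\cup D$.

This selection uses only components along $r^1$, so the orthogonal components remain independent standard Gaussian. We have $n_g\le\alpha n$ and $K=o(n)$. By (F1), except with probability $e^{-cn}$, the matrix $X_D$ has norm at most $C\sqrt n$, and its projection orthogonal to $X_A$, $x_j$ and $y$ has smallest singular value at least $c\sqrt n$. Together with Lemma 1(b) for $A\cup\{j\}$, this gives
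$$\|X_{\mathcal S}u\|^2\ge c|u|_2^2\quad\text{for all }u.\tag{10}$$

**The winners of $\mathcal S$.** Extend $b^1$ by zeros to $\mathcal S$. By construction,
$$2\langle x_k,r^1\rangle=\lambda'\operatorname{sgn}(b^1_k)\quad(k\in A),\qquad|\langle x_k,r^1\rangle|\le\lambda_0\quad(k\in\mathcal S\setminus A).\tag{11}$$

We first show that $b^1$ is a global minimizer of $l_{\lambda_1}$. For LASSO, (11) implies the optimality conditions of a convex problem. For SCAD, put $u=b-b^1$. Then (10) and (11) give
$$l_{\lambda_1}(b)-l_{\lambda_1}(b^1)\ge\sum_{k\in A}\{cu_k^2+p_{\lambda_1}(|b_k|)-p_{\lambda_1}(|b_k^1|)\}+\sum_{k\in\mathcal S\setminus A}\{cu_k^2-2\lambda_0|u_k|+p_{\lambda_1}(|u_k|)\}.$$
Every term is non-negative for large $n$:

- If $k\in A$ and $|u_k|\le t/2$, both penalties equal the maximal value $(a+1)\lambda_1^2/2$.
- If $k\in A$ and $|u_k|>t/2$, then $cu_k^2$ exceeds that maximal value.
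- If $k\notin A$ and $|u_k|\le\lambda_1$, the penalty is $\lambda_1|u_k|\ge2\lambda_0|u_k|$.
- If $k\notin A$ and $|u_k|>\lambda_1$, then $cu_k^2\ge2\lambda_0|u_k|$.

Finally, let $0\le\lambda\le\lambda_1$, and let $b$ be any global minimizer of $l_\lambda$ with at most $K$ non-zero components. The vector $u=b-b^1$ has at most $2K$ non-zero components. Since $p_\lambda$ is $\lambda_1$-Lipschitz, (10) and (11) give
$$0\ge l_\lambda(b)-l_\lambda(b^1)\ge c|u|_2^2-2\lambda_1|u|_1\ge c|u|_2^2-2\lambda_1\sqrt{2K}\,|u|_2.$$
Thus $|u|_2=o(t)$ by (8). Every component of $b$ on $A$ is then non-zero, so the support of $b$ is exactly $A$.

The set of $\lambda\in[0,\lambda_1]$ admitting such a minimizer contains $\lambda_1$. It is closed, because these minimizers are bounded and $l_\lambda(b)$ is jointly continuous. Hence $\lambda^*$ exists, $\lambda^*\le\lambda_1$, and the set of winners is $A$, which does not contain $j$. When $T=\emptyset$, all members of $\mathcal S$ other than $j$ are non-causal. ∎

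## References

Bachoc, F., Blanchard, G. and Neuvial, P. (2018). On the post selection inference constant under restricted isometry properties. *Electron. J. Statist.* **12**, 3736-3757.

Bauer, F. L. and Householder, A. S. (1960). Some inequalities involving the euclidean condition of a matrix. *Numer. Math.* **2**, 308-311.

Chen, Z. and Chen, J. (2009). Tournament screening cum EBIC for feature selection with high-dimensional feature spaces. *Sci. China Ser. A* **52**, 1327-1341. Also Technical Report 241, Department of Statistics, University of British Columbia.

Chen, Z., Li, J., Tian, K. and Zhu, Y. (2026). Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

Dasgupta, S. and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms* **22**, 60-65.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317-366. North-Holland.

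Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348-1360.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. Roy. Statist. Soc. B* **70**, 849-911.

Fan, J., Shao, Q.-M. and Zhou, W.-X. (2018). Are discoveries spurious? Distributions of maximum spurious correlations and their applications. *Ann. Statist.* **46**, 989-1017.

Kang, J., Hong, H. G. and Li, Y. (2017). Partition-based ultrahigh-dimensional variable screening. *Biometrika* **104**, 785-800.

Song, Q. and Liang, F. (2015). A split-and-merge Bayesian variable selection approach for ultrahigh dimensional regression. *J. Roy. Statist. Soc. B* **77**, 947-972.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. B* **58**, 267-288.

Vassilevska Williams, V. (2010). Fixing a tournament. In *Proceedings of the 24th AAAI Conference on Artificial Intelligence*.

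Venkataramanan, R., Sarkar, T. and Tatikonda, S. (2014). Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Trans. Inform. Theory* **60**, 3265-3278.

Xu, G., Liu, W. and Chen, B. (2016). A lossy source coding interpretation of Wyner's common information. *IEEE Trans. Inform. Theory* **62**, 754-768.
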